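# A large-update primal-dual algorithm for linear optimization with Õ(mn + m^ω) randomized arithmetic cost per update

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study large-update primal-dual methods for linear optimization with $m$ equations and $n$ variables, in exact real arithmetic and from a strictly feasible point in a wide neighborhood of the central path. The parameterized hyperbolic kernel function of [1] leads to $O(\sqrt n\log n\log\frac n\epsilon)$ inner iterations. We replace the Newton step by a correction based on a hyperbolic potential and obtain $O(\log n\log\frac n\epsilon)$ inner iterations. With randomization, each costs $mn+m^\omega$ operations up to logarithmic factors, where $\omega$ is an exponent of matrix multiplication. This improves on the bounds $mn+m^{2.5}$ and $n^\omega$ for linear optimization. A deterministic version costs $O(n^\omega+n^2\log^2n)$ operations per inner iteration, so matrix multiplication time is also reached without randomization.

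## 1. Introduction

We consider the pair of linear optimization problems

$$(P)\quad\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $n\ge2$. A feasible triple $(x^0,y^0,s^0)$ with $x^0,s^0>0$ is given. Remark 1 explains how to do without it. For each $\mu>0$, the system

$$Ax=b,\qquad A^Ty+s=c,\qquad xs=\mu e,\qquad x,s>0$$

then has exactly one solution, the $\mu$-center. A large-update interior-point method (IPM) multiplies $\mu$ by a constant $1-\theta$ and performs inner iterations until it is close to the new center.

In methods based on a kernel function (KF), an inner iteration is a damped Newton-type step, which requires the solution of a new $m\times m$ normal system. Peng, Roos and Terlaky [2] obtained the bound $O(\sqrt n\log n\log\frac n\epsilon)$, and Bai, El Ghami and Roos [3] gave a general scheme of analysis. The paper [1] uses

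$$\psi_p(t)=\frac{t^2-1}2+\frac{\sinh^2(1)}{p}\left(\frac{\coth^p(t)}{\coth^{p-1}(1)}-\coth(1)\right),\qquad p\ge2 .$$

Its main result, Theorem 3.7, gives $O(pn^{\frac{p+2}{2(p+1)}}\log\frac n\epsilon)$ inner iterations for large updates. For $p=\log n$ this is the bound of [2]. The factor $\log n$ is absent in the wide-neighborhood method of Ai and Zhang [4], and a KF closing the same gap is reported in [5]. Lee and Sidford [6] replace $\sqrt n$ by $\sqrt m$, up to logarithms.

Other work reduces the total cost. The short-step methods [7, 8, 9] need about $n^\omega$ operations plus further terms, one of which is at least $n^{2+1/18}$. For $m\ll n$, the randomized methods [10, 11] reach $mn+m^{2.5}$. Very recently, Jiang, Kyng and Zöcklein [12] obtained expected time $n^{\omega+o(1)}\log\frac1\epsilon$ with a randomized long-step method. For each update it computes one inverse and spends $O(n^2\log^4n)$ further operations in expectation.

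Our algorithm is built on the KF and the proximity function

$$\psi(t)=t+\frac1t-2=2(\cosh(\log t)-1),\qquad \Psi(x,x')=\sum_{i=1}^n\psi\Big(\frac{x_i}{x_i'}\Big).\tag{1}$$

For the large-update starting points of [1], we prove the following.

1. It needs $O(\log n\log\frac n\epsilon)$ inner iterations.
2. In the randomized version, an inner iteration costs $mn+m^\omega$ operations, up to logarithmic factors.
3. In the deterministic version, an inner iteration costs one projection matrix and $O(n^2\log^2n)$ further operations.
4. If $\omega>2$ and all products $x_i^0s_i^0$ are at least a constant fraction of their mean, other parameters give $O(1+\log\frac1\epsilon/\log n)$ deterministic inner iterations, each of cost $O(n^\omega)$.

Our inner iteration is not a Newton step. It consists of many cheap sequential steps, all of which are counted in the cost. We make no claim about parallel depth, or about the number of Newton steps of the algorithm in [1].

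The closest earlier work is [12]. From it we take the plan of fixing a scaling and recentering by mirror descent on an equation written with the Chen–Harker–Kanzow–Smale smoothing function [13], using the $\ell_1$ bound between consecutive centers. Several other ingredients are known:

- The KF (1) is studied in [14], and $\Psi$ is Permenter's divergence [15].
- The $\sinh$ mirror map is from [16].
- Our direction is modeled on projection methods for complementarity problems [17].
- We use $\ell_2$ sampling as in [18], sketched sampling trees as in [19], and detection of changes over dyadic time intervals as in [10].
- Time-dependent potentials like (9) are used in sampled-data control [20].

Two points are new. The first is a direction for which a sketched projection is enough (Lemmas 2.5 and 2.6). The second is a schedule that refreshes each coordinate at a rate proportional to its size (Lemma 3.1). For fixed $\theta$, it keeps the number of refreshes nearly linear in $n$.

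**Notation.** The all-one vector is $e$, and $\|\cdot\|$ is the Euclidean or spectral norm. Products, quotients and scalar functions of vectors are taken componentwise. The symbol $\tilde O$ hides a fixed power of $\log n$. We let $\omega\in[2,3]$ be any constant such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Positive definite matrices can then be inverted at the same cost. An operation is an exact arithmetic operation, a comparison, a rounding of an index, an evaluation of $\sqrt{\cdot}$, $\exp$ or $\log$, or the drawing of a uniform random number. Bit complexity is not considered.

Section 2 establishes the properties of the KF and of the direction, and states the algorithm. Section 3 contains the complexity analysis. Section 4 compares the bounds, and Section 5 concludes.

## 2. The kernel function and its properties

### 2.1. Some technical lemmas

The function $\psi(t)=(t-1)^2/t$ is convex, decreases on $(0,1]$, increases on $[1,\infty)$, and satisfies $\psi(1/t)=\psi(t)$. We fix the threshold $\tau=10^{-3}$ and put

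$$H(u)=\sum_i\min\{u_i^2,|u_i|\}.$$

**Lemma 2.1.** Let $x,x',x''>0$.

(i) $H(x/x'-e)\le2\Psi(x,x')$.

(ii) If $\Psi(x,x')\le\tau$, then every ratio $x_i/x_i'$ lies in $[1/1.04,\,1.04]$, and
$$\Psi(x,x'')+2n\le1.04\,(\Psi(x',x'')+2n).$$

*Proof.* The quantity $\psi(1+u)=u^2/(1+u)$ is at least $u^2/2$ for $-1<u\le1$, and at least $u/2$ for $u>1$. This gives (i). For (ii), use $\psi(1.04)>\tau$ and $\psi(t)+2=t+1/t$. ∎

Given $u^*\in\mathbb R^N$, let $w^*=\operatorname{arsinh}u^*$ and define the hyperbolic potential

$$E(w)=\sum_{i=1}^N\big(\cosh w_i-\cosh w_i^*-u_i^*(w_i-w_i^*)\big)\ge0 .\tag{2}$$

Its gradient is $\sinh w-u^*$.

**Lemma 2.2.** One has

(i) $E(0)\le H(u^*)\log(3+2H(u^*))$;

(ii) $\sum_i\cosh w_i^*\le N+E(0)$;

(iii) $\sum_i\cosh w_i\le2E(w)+3\sum_i\cosh w_i^*$.

*Proof.* We argue term by term and assume, by symmetry, that $w_i^*\ge0$.

The $i$-th term of $E(0)$ is at most $u_i^*w_i^*$, and $w_i^*\le\min\{u_i^*,\log(1+2u_i^*)\}$. If $u_i^*>1$, then $u_i^*\le H(u^*)$. This proves (i).

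The same term equals $\int_0^{w_i^*}t\cosh t\,dt$, which is at least $\cosh w_i^*-1$. This proves (ii).

For (iii), put $t=w_i-w_i^*$. We need $u_i^*t\le\frac12(\cosh w_i+\cosh w_i^*)$, which is clear for $t\le0$. For $t>0$ it follows from $u_i^*\le\cosh w_i^*$, from $t\le\frac14\exp(t)+\frac12$, and from $\cosh w_i\ge\frac12\exp(t)\cosh w_i^*$. ∎

The next two lemmas are needed only in the randomized version.

**Lemma 2.3** ([21]). For $m'\ge2$ there are $k=O(m'\log m')$, $\kappa=O(\log m')$ and a random $k\times n$ matrix $\Pi_0$ with the following properties. Each column has exactly $\kappa$ nonzero entries, equal to $\pm\kappa^{-1/2}$, and the matrix can be drawn in $\tilde O(\kappa n)$ operations. For every fixed subspace of dimension at most $m'$, with probability at least $0.99$, all its vectors satisfy $\frac12\|v\|\le\|\Pi_0v\|\le\frac32\|v\|$.

**Lemma 2.4.** Let $W\in\mathbb R^{N\times2m}$ with $N\le3n$, and let $\delta'\ge n^{-O(1)}$. After $\tilde O(mn)$ operations, one can maintain a vector $\hat v\in\mathbb R^N$ under the following requests.

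- Change one entry of $\hat v$, at cost $\tilde O(1)$.
- Given $\varphi\in\mathbb R^{2m}$ and $\gamma>0$, put $v=\hat v+W\varphi$. List the nonzero values, with their indices, among independent Poisson variables with means $\gamma v_j^2$. The expected cost is $\tilde O(m(1+\gamma\|v\|^2))$.

More precisely, over $n^{O(1)}$ requests, which may depend on earlier answers, the procedure coincides with probability at least $1-\delta'$ with an ideal sampler having exactly this law and this expected cost.

*Proof.* Pad $N$ to a power $2^l$ and build the complete binary tree on the indices. Put $\varepsilon_0=1/(10l)$. Let $Z$ be a $k_0\times N$ matrix with independent uniform entries $\pm k_0^{-1/2}$. For each fixed $v$,

$$\Pr\big(|\,\|Zv\|^2-\|v\|^2|>\varepsilon_0\|v\|^2\big)\le2\exp(-k_0\varepsilon_0^2/8)$$

by [22]. We take $k_0$ to be a large multiple of $\log^3n$.

For a node $I$, let $Z_I$ consist of the columns of $Z$ indexed by $I$, and $W_I$ of the corresponding rows of $W$. The node stores $Z_IW_I$ and $Z_I\hat v_I$. These are the sums of the data of its children, which gives the preprocessing and update costs. The vector $Z_Iv_I$ can then be computed in $\tilde O(m)$ operations.

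Give a node $I$ of height $j$ the rate $\gamma(1+3\varepsilon_0)^j\|Z_Iv_I\|^2$. The leaf $i$ has rate exactly $\gamma v_i^2$. Call a request accurate if $\|Z_Iv_I\|^2$ is within a factor $1\pm\varepsilon_0$ of $\|v_I\|^2$ at every node. In that case the root has rate at most $2\gamma\|v\|^2$. Also, every rate is at least the sum of the rates of the children, because $(1+3\varepsilon_0)(1-\varepsilon_0)\ge1+\varepsilon_0$.

Create a Poisson number of tokens at the root, with mean equal to its rate. Move each token to a child with probability equal to the ratio of the child's rate to the current rate, and discard it with the remaining probability. By Poisson thinning, the leaf counts have the required law. Each token costs $\tilde O(m)$.

Let the ideal sampler use this procedure on accurate requests and receive an exact sample for free on the others. The conditional law of its answers does not depend on $Z$, so its sequence of requests is independent of $Z$. By a union bound over requests and nodes, all requests are accurate with probability at least $1-\delta'$. ∎

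### 2.2. The search direction

Let $(x^*,y^*,s^*)$ be the $\mu$-center. Let $x>0$ be an estimate of $x^*$, not necessarily feasible. Put

$$\bar A=A\operatorname{diag}(x),\qquad\bar c=\frac{xc}\mu,\qquad d^*=\frac{x^*}x,\qquad\xi^*=d^*-e,\qquad\eta^*=\frac1{d^*}-e .$$

The centering equations become

$$\bar A(e+\xi^*)=b,\qquad e+\eta^*-\bar c\in\operatorname{range}(\bar A^T).\tag{3}$$

Write $\eta^*=\eta'+\eta''$, where $\eta'$ keeps the entries of absolute value at most $1$ and $\eta''$ keeps the others. A matrix $\Pi\in\mathbb R^{k\times n}$ with $k\le n$ is called *admissible* if

- $\|v\|\le\|\Pi v\|\le3\|v\|$ for all $v\in\operatorname{range}(\bar A^T)+\mathbb R\eta'$;
- each column has norm at most $2$ and at most $\kappa$ nonzero entries.

The deterministic version uses $\Pi=I$ and $\kappa=1$. The randomized version uses $\Pi=2\Pi_0$ with $m'=m+1$, or $\Pi=I$ if $\Pi_0$ would have more than $n$ rows. This matrix is admissible with probability at least $0.99$. Drawing it requires no knowledge of $\eta'$.

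For admissible $\Pi$, define

$$R=(\Pi\bar A^T)^+,\qquad G=\bar A^TR,\qquad\bar s=\bar c+G\Pi(e-\bar c),\qquad z^*=\Pi\eta^*,$$

where $^+$ denotes the pseudoinverse. Since $\Pi G$ is an orthogonal projection, $\|Gz\|\le\|\Pi Gz\|\le\|z\|$. Since $R\Pi\bar A^T=I$, the matrix $G\Pi$ is the identity on $\operatorname{range}(\bar A^T)$. With (3), this gives

$$\|G\|\le1,\qquad e+\eta^*-\bar s=Gz^*.\tag{4}$$

The unknown is $u=(\xi,\eta,z)\in\mathbb R^N$, where $N=2n+k\le3n$. Its desired value is $u^*=(\xi^*,\eta^*,z^*)$. Put

$$d(u)=\tfrac12\Big(\xi-\eta+\sqrt{(\xi-\eta)^2+4e}\Big)>0,$$

so that $d-1/d=\xi-\eta$. The residual $r(u)=(r_c,r_p,r_d)$ is

$$r_c=e+\xi-d=e+\eta-\frac1d,\qquad r_p=R^T\big(\bar A(e+\xi)-b\big),\qquad r_d=e+\eta-\bar s-Gz .$$

We shall move against the direction

$$F(u)=Br(u):=\big(r_c+Gr_p-r_d,\ \ r_c+r_d,\ \ -r_p-G^Tr_d\big).\tag{5}$$

The matrix $B$ has seven nonzero blocks, each of norm at most $1$, so $\|B\|\le3$.

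**Lemma 2.5.** For every $u$,

$$F(u)^T(u-u^*)=\|r(u)\|^2+\Psi(d(u),d^*).\tag{6}$$

Consequently $\|F(u)\|\le9\|u-u^*\|$.

*Proof.* Write $u-u^*=(\Delta\xi,\Delta\eta,\Delta z)$. By (3) and (4),

$$r_p=G^T\Delta\xi,\qquad r_d=\Delta\eta-G\Delta z .$$

Hence $r_d^T\Delta\xi+r_p^T\Delta z=\Delta\xi^T\Delta\eta$, and (5) gives

$$F^T(u-u^*)=\|r_p\|^2+\|r_d\|^2+r_c^T(\Delta\xi+\Delta\eta)-\Delta\xi^T\Delta\eta .$$

On the other hand,

$$\Psi(d,d^*)=-(d-d^*)^T\Big(\frac1d-\frac1{d^*}\Big)=-(\Delta\xi-r_c)^T(\Delta\eta-r_c).$$

Expanding the last product proves (6). In particular $\|r\|^2\le3\|r\|\,\|u-u^*\|$, so $\|F\|\le3\|r\|\le9\|u-u^*\|$. ∎

From now on, $E$ is the potential (2) for this $u^*$.

**Lemma 2.6.** If $\Pi$ is admissible and $\Psi(x,x^*)\le\bar\Psi$, then

$$E(0)\le\bar E:=K\bar\Psi,\qquad\text{where }K=76\sqrt\kappa\,\log\big(3+152\sqrt\kappa\,\bar\Psi\big).$$

*Proof.* Lemma 2.1(i) gives $H(\xi^*)\le2\bar\Psi$ and $\|\eta'\|^2+\|\eta''\|_1=H(\eta^*)\le2\bar\Psi$.

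For real $t,t'$ we have $\min\{(t+t')^2,|t+t'|\}\le4t^2+2|t'|$, as one sees by comparing $|t|$ with $|t'|$. The columns of $\Pi$ have $\ell_1$ norm at most $2\sqrt\kappa$. Therefore

$$H(z^*)\le4\|\Pi\eta'\|^2+2\|\Pi\eta''\|_1\le36\|\eta'\|^2+4\sqrt\kappa\,\|\eta''\|_1\le72\sqrt\kappa\,\bar\Psi .$$

Thus $H(u^*)\le76\sqrt\kappa\,\bar\Psi$, and Lemma 2.2(i) applies. ∎

### 2.3. Properties of the proximity function

We next study the effect of changing the target. Put

$$\mu^0=\frac{(x^0)^Ts^0}n,\qquad\chi=\frac{\mu^0}{\min_ix_i^0s_i^0},\qquad j_0=\lceil\log_2\chi\rceil .$$

Let $j_1$ be the least integer $j\ge0$ with $2n\mu^0(1-\theta)^j\le\epsilon$.

For $\lambda\ge0$, let $x(\mu,\lambda)$ be the primal $\mu$-center for the cost $c+\lambda/x^0$. It exists because $(x^0,y^0,s^0+\lambda/x^0)$ is strictly feasible for that cost. The *targets* $(\mu,\lambda)$ are, in this order,

$$(\mu^0,2^{-j}\mu^0)\quad(0\le j\le j_0),\qquad\text{then}\qquad((1-\theta)^j\mu^0,0)\quad(0\le j\le j_1).\tag{7}$$

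The first group serves to center the starting point. For each target, Section 2.2 is applied with the corresponding cost.

**Lemma 2.7.**

(i) $\Psi(x^0,x(\mu^0,\mu^0))\le n$.

(ii) The centers $x,x'$ of two consecutive targets with $\mu=\mu^0$ satisfy $\Psi(x,x')\le3n$.

(iii) With $\beta=\sqrt{1-\theta}$, one has $\Psi(\beta x(\mu,0),x(\beta^2\mu,0))=n\psi(\beta)$.

*Proof.* Let $x=x(\mu^0,\lambda)$ with $\lambda\le\mu^0$. The vector $x-x^0$ lies in $\ker A$, and $\mu^0/x-s^0-\lambda/x^0$ lies in $\operatorname{range}(A^T)$. Their orthogonality gives

$$x^Ts^0+\lambda\sum_i\frac{x_i}{x_i^0}+\mu^0\sum_i\frac{x_i^0}{x_i}=n(2\mu^0+\lambda)\le3n\mu^0 .\tag{8}$$

Taking $\lambda=\mu^0$ proves (i).

For consecutive values $\lambda>\lambda'$, orthogonality gives

$$\mu^0\Psi(x,x')=(\lambda-\lambda')\sum_i\frac{x_i'-x_i}{x_i^0}\le(\lambda-\lambda')\sum_i\frac{x_i'}{x_i^0}.$$

If $\lambda'=\lambda/2$, this is at most $3n\mu^0$, by (8) for $x'$. If $\lambda'=0$, then $\lambda\le\min_ix_i^0s_i^0$, so it is at most $(x')^Ts^0\le3n\mu^0$. This proves (ii).

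Finally, let $x=x(\mu,0)$ and $x'=x(\beta^2\mu,0)$. Expanding $(x-x')^T(\mu/x-\beta^2\mu/x')=0$ and dividing by $\beta\mu$ gives

$$\sum_i\Big(\frac{\beta x_i}{x_i'}+\frac{x_i'}{\beta x_i}\Big)=n\Big(\beta+\frac1\beta\Big).\qquad∎$$

Together with Lemma 2.1(ii), this yields the following bound.

**Corollary 2.8.** Suppose that $x$ has proximity at most $\tau$ to the center of a target. Multiply $x$ by $\sqrt{1-\theta}$ if the next target has a smaller $\mu$. Then its proximity to the next center is at most

$$\Psi_0:=\frac{4n}{\sqrt{1-\theta}}.$$

The same bound holds for $x^0$ and the first target.

An estimate of small proximity can be turned into an exactly feasible primal-dual point.

**Lemma 2.9.** Let $\lambda=0$, let $\Psi(x,x^*)\le\tau$, and let $\Pi$ be admissible. Then

$$\hat x=x\big(e+\Pi^TR^T(b-\bar Ae)\big),\qquad\hat y=-\mu R\Pi(e-\bar c),\qquad\hat s=\frac{\mu\bar s}x$$

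is strictly feasible for $(P)$ and $(D)$, and $\|\hat x\hat s/\mu-e\|_\infty\le\frac14$.

*Proof.* The identity $\bar A\Pi^TR^T=I$ gives $A\hat x=b$. The definition of $\bar s$ gives $A^T\hat y+\hat s=c$.

By Lemma 2.1(ii), $\|\xi^*\|^2=\sum_id_i^*\psi(d_i^*)\le1.04\tau$. So $\|\xi^*\|\le\frac1{30}$, and likewise $\|\eta^*\|\le\frac1{30}$. In particular $\eta^*=\eta'$. Now

$$\frac{\hat x}x-e=\Pi^TG^T\xi^*,\qquad\bar s-e=\eta^*-G\Pi\eta^* .$$

The entries of these vectors are at most $\frac2{30}$ and $\frac4{30}$ in absolute value, respectively. Positivity and the stated bound follow. ∎

We can now state the algorithm. The proximity itself is never evaluated; only an upper bound $\bar\Psi$ is kept.

**Algorithm 1: Large-update algorithm for LO**

```
Input: accuracy ε > 0; update parameter 0 < θ ≤ 1 − n^(−2);
       reduction factor 2 ≤ q ≤ n; strictly feasible (x⁰, y⁰, s⁰).
x := x⁰
for each target (μ, λ) in (7) do              (outer iteration)
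    if μ has just decreased then x := √(1−θ) x
    Ψ̄ := Ψ₀
    while Ψ̄ > τ do                            (inner iteration)
        compute the correction d̄ of Section 3
        x := x d̄ ;  Ψ̄ := Ψ̄ / q
return the triple of Lemma 2.9
```

## 3. Complexity analysis

### 3.1. Computation of the correction

Assume $\Psi(x,x^*)\le\bar\Psi\le\Psi_0$. With $K$ and $\bar E$ from Lemma 2.6, set

$$S=1000(n+\bar E),\quad\alpha=\frac1{200S},\quad t_{\max}=\Big\lceil\frac{400qK}\alpha\Big\rceil,\quad T=\alpha t_{\max},\quad\nu=\frac{\bar E}{45ST}.$$

A *run* chooses $\Pi$ and keeps three objects: a vector $w\in\mathbb R^N$, a delayed copy $\tilde w$, and an age $a_i$ for each coordinate. All start at zero. We write

$$u=\sinh\tilde w,\qquad f_i=\cosh\tilde w_i,\qquad g_i=w_i-\tilde w_i .$$

To *refresh* $i$ is to set $\tilde w_i:=w_i$ and $a_i:=0$. For $t=0,\dots,t_{\max}-1$, the run does the following.

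1. Put $d^t=d(u)$ and $r^t=r(u)$, and form an estimate $\hat r$ of $r^t$.
2. Set $w:=w-\alpha B\hat r$ and increase all ages by one.
3. Refresh every $i$ with $100\alpha f_i(a_i+1)>1$, and every $i$ reported by the monitor described below.

The run returns the mean $\bar d$ of the vectors $d^t$. We denote by $w^t$ the value of $w$ after $t$ steps.

**Deterministic run.** Here $\hat r=r$, and the monitor reports all $i$ with $|g_i|>\frac12$.

**Randomized run.** Here $\hat r_j=r_jP_j/\pi_j$, where the $P_j$ are independent Poisson variables with means

$$\pi_j=\alpha\big(1+r_j^2/\nu\big).$$

Let $l=\lceil\log_2t_{\max}\rceil+1$. Once $w^t$ has been formed, the monitor considers each $j\ge0$ such that $2^j$ divides $t$. It draws independent Poisson variables with means $32l^3(w_i^t-w_i^{t-2^j})^2$ and reports the indices with a positive value.

In this subsection, $\Pi$ is admissible and all samples are exact. We call the state at the beginning of a step *regular* if

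$$\|g\|_\infty\le\tfrac12\qquad\text{and}\qquad\sum_if_i\le S .$$

The initial state is regular. In a regular state, $100\alpha f_i\le\frac12$. Together with rule 3, this gives $100\alpha f_i(a_i+1)\le1$ for all $i$.

To account for the delay, we use the potential

$$\Phi=E(w)+\sum_ih_ig_i^2,\qquad h_i=f_i(1-100\alpha f_ia_i).\tag{9}$$

**Lemma 3.1.** A step from a regular state leads to a value $\Phi_+\ge0$ with

$$\mathbb E\,\Phi_+\le\Phi-\alpha\Big(\Psi(d(u),d^*)+\tfrac12\|r(u)\|^2\Big)+45\alpha\nu S,$$

where the expectation is conditional on the past.

*Proof.* Write $w_+=w-\alpha F+\zeta$ with $F=F(u)$, and put $\sigma=9\alpha\nu\le1$. We first show that

$$\mathbb E\zeta_i=0,\qquad\mathbb E\zeta_i^2\le\sigma,\qquad\mathbb E\exp(\pm\zeta_i)\le1+2\sigma .\tag{10}$$

In a deterministic run, $\zeta=0$. In a randomized run,

$$\zeta_i=\sum_j\gamma_j(P_j-\pi_j),\qquad\gamma_j=-\frac{B_{ij}r_j}{1+r_j^2/\nu}.$$

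Here $|\gamma_j|\le\frac32\sqrt\nu\le1$ and $\sum_j\pi_j\gamma_j^2\le\alpha\nu\sum_jB_{ij}^2\le\sigma$. Moreover,

$$\log\mathbb E\exp(\pm\zeta_i)=\sum_j\pi_j\big(\exp(\pm\gamma_j)-1\mp\gamma_j\big)\le\sum_j\pi_j\gamma_j^2\le\sigma .$$

This proves (10).

By regularity and Lemma 2.2(ii), $\|u-u^*\|\le\sum_if_i+\sum_i\cosh w_i^*\le2S$. Lemma 2.5 then gives $\alpha\|F\|\le0.09$. So $w_i$ and $w_i-\alpha F_i$ lie within $0.59$ of $\tilde w_i$, and $\cosh\le2f_i$ on that interval. By (10) and Taylor's formula,

$$\mathbb E\cosh w_{+,i}\le(1+2\sigma)\cosh(w_i-\alpha F_i)\le\cosh w_i-\alpha F_i\sinh w_i+\alpha^2f_iF_i^2+4\sigma f_i .$$

Also $|\sinh w_i-u_i|\le2f_i|g_i|$. Hence the expected increase of the $i$-th term of $E$ is at most

$$-\alpha F_i(u_i-u_i^*)+2\alpha f_i|g_iF_i|+\alpha^2f_iF_i^2+4\sigma f_i .\tag{11}$$

In rule 2, the weight $h_i$ becomes $h_i-100\alpha f_i^2\in[0,f_i]$, and $g_i$ becomes $g_i-\alpha F_i+\zeta_i$. So the expected increase of $h_ig_i^2$ is at most

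$$-100\alpha f_i^2g_i^2+2\alpha f_i|g_iF_i|+\alpha^2f_iF_i^2+\sigma f_i .\tag{12}$$

A refresh leaves $E(w)$ unchanged and replaces a nonnegative term $h_ig_i^2$ by zero. Thus rule 3 cannot increase $\Phi$, and $\Phi_+\ge E(w_+)\ge0$.

We add (11) and (12), and use

$$4f_i|g_iF_i|-100f_i^2g_i^2\le\frac{F_i^2}{25},\qquad2\alpha f_i\le\frac1{100}.$$

Summing over $i$ gives

$$\mathbb E\Phi_+-\Phi\le-\alpha F^T(u-u^*)+\frac\alpha{20}\|F\|^2+5\sigma S .$$

The claim follows from (6) and $\|F\|^2\le9\|r\|^2$. ∎

Let $t^*$ be the first time at which the state is not regular, or $t_{\max}$ if there is no earlier such time.

**Theorem 3.2.** One has

$$\mathbb E\sum_{t<t^*}\alpha\|r^t\|^2\le4\bar E .\tag{13}$$

Moreover, $t^*=t_{\max}$ and

$$\Psi(x\bar d,x^*)\le\frac{\bar\Psi}{4q}\tag{14}$$

always hold for a deterministic run, and hold with probability at least $0.97$ for a randomized run.

*Proof.* By Lemma 3.1, the process

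$$Y_t=\Phi_t+\alpha\sum_{t'<t}\Big(\Psi(d^{t'},d^*)+\tfrac12\|r^{t'}\|^2\Big)+45\nu S(T-\alpha t),$$

stopped at $t^*$, is a nonnegative supermartingale. Lemma 2.6 gives $Y_0\le2\bar E$, which proves (13). By Markov's inequality, $Y_{t^*}\le100\bar E$ with probability at least $0.98$. In a deterministic run this inequality always holds.

The deterministic monitor ensures $\|g\|_\infty\le\frac12$ at all times. Consider the randomized monitor. It misses a given change of size at least $1/(4l)$ over a dyadic time interval with probability at most $\exp(-2l)\le t_{\max}^{-2}$. There are at most $2Nt_{\max}$ pairs of a coordinate and a dyadic interval, and $t_{\max}\ge200N$. So, with probability at least $0.99$, no such change is missed. The time since the last refresh of a coordinate is a disjoint union of at most $2l$ dyadic intervals, none of which caused it to be reported. Hence $\|g\|_\infty\le\frac12$ at all times on this event.

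Suppose both events occur. At time $t^*$, Lemma 2.2 gives

$$\sum_if_i\le2\sum_i\cosh w_i\le4Y_{t^*}+6(N+\bar E)\le406\bar E+18n\le S .$$

So that state is regular, and $t^*=t_{\max}$. By convexity of $\psi$,

$$\Psi(x\bar d,x^*)=\Psi(\bar d,d^*)\le\frac{Y_{t^*}}T\le\frac{100K\bar\Psi}{400qK}=\frac{\bar\Psi}{4q}.\qquad∎$$

### 3.2. Cost of an inner iteration

A run has $t_{\max}=200ST$ steps. Since $\Psi_0\le4n^2$ and $q\le n$, this number is polynomial in $n$, and

$$ST=O(\kappa\,q\,\Psi_0\log^2n).\tag{15}$$

If a coordinate is refreshed because of its age, then $a_i\ge1$, and so $100\alpha f_ia_i>\frac12$. The value $f_i$ was constant during those $a_i$ steps. Hence the number of such refreshes up to time $t^*$ is at most

$$200\alpha\sum_{t<t^*}\sum_if_i^t\le200ST .\tag{16}$$

The mean $\bar d$ is accumulated coordinatewise, at the moments when an entry of $d(u)$ changes.

**Lemma 3.3.** A deterministic run costs $O(n^\omega+qn\Psi_0\log^2n)$ operations.

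*Proof.* Here $G=\bar A^T(\bar A\bar A^T)^{-1}\bar A$ is an orthogonal projection, computed in $O(n^\omega)$ operations. By (5), $F(u)$ is the sum of $(r_c,r_c,0)$ and an affine function of $u$ whose matrix has blocks $0$, $\pm I$ and $\pm G$. A refresh changes one entry of $u$ and at most one entry of $r_c$. So $F$ is updated in $O(n)$ operations. Apart from refreshes, each step also costs $O(n)$.

Before the monitor reports $i$, the coordinate $w_i$ has moved by more than $\frac12$. By (13), the number of reports is at most

$$2\sum_t\alpha\|F^t\|_1\le\sum_t\alpha(N+\|F^t\|^2)\le NT+36\bar E=O(ST).$$

With (16), the total cost is $O(n^\omega+nST)$. Now use (15) with $\kappa=1$. ∎

**Lemma 3.4.** Let $0<\delta\le\frac12$. In

$$\tilde O\Big((m^\omega+qm\Psi_0)\log\frac1\delta\Big)$$

operations, the randomized version computes $\bar d>0$ such that $\Psi(x\bar d,x^*)\le\bar\Psi/q$ with probability at least $1-\delta$.

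*Proof.* We first bound the cost of one run with admissible $\Pi$.

*Preparation.* The product $\Pi\bar A^T$ costs $O(\kappa mn)$. Since $k=\tilde O(m)$, its pseudoinverse $R$ costs $\tilde O(m^\omega)$. The vector $\bar s$ costs $\tilde O(mn)$. The matrix $G$ is never formed.

*Representation.* We keep the two $m$-vectors $\varphi_1=\bar A(e+\xi)-b$ and $\varphi_2=Rz$. Then

$$r=(r_c,\ 0,\ e+\eta-\bar s)+(0,\ R^T\varphi_1,\ -\bar A^T\varphi_2).$$

Let $\Theta=(\Theta_c,\Theta_p,\Theta_d)$ be the sum of the vectors $\alpha\hat r$ used so far. We also keep $\varphi_3=R\Theta_p$ and $\varphi_4=\bar A\Theta_d$. Then

$$-w=(\Theta_c-\Theta_d,\ \Theta_c+\Theta_d,\ -\Theta_p)+(\bar A^T\varphi_3,\ 0,\ -R^T\varphi_4).$$

Both vectors have the form $\hat v+W\varphi$ of Lemma 2.4, and each of their entries can be read in $O(m)$ operations. Changing one entry of $u$ or $\Theta$ changes $O(1)$ entries of the explicit parts $\hat v$, and updates the vectors $\varphi_j$ in $O(m)$ operations. Ages are stored as refresh times, with the due dates in a priority queue. Thus each refresh, and each nonzero entry of $\hat r$, costs $\tilde O(m)$.

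We use one sampler for $r$. For each of the $l$ dyadic lengths, we use another sampler for the increment of $w$ since the beginning of the current interval. Its explicit part is reset at the end of the interval, at a cost charged to the preceding changes. Taking $\delta'=0.01/(l+1)$, all samplers coincide with the ideal ones with probability at least $0.99$. We now count the expected work up to time $t^*$ with ideal samplers.

*Sampling the residual.* Each $P_j$ is the sum of independent Poisson variables with means $\alpha$ and $\alpha r_j^2/\nu$. The first family is generated by placing a Poisson number of tokens, with mean $\alpha N$, uniformly at random. The second is supplied by Lemma 2.4. By (13), the expected sum of all the means is at most

$$NT+\frac{4\bar E}\nu=O(ST).$$

*Monitoring.* Fix a dyadic length. The increment of the stopped process $w$ over an interval is a sum of terms $-\alpha F^t$ and of martingale differences $\zeta^t$. We apply the Cauchy–Schwarz inequality to the former, and orthogonality together with (10) to the latter. This gives

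$$\mathbb E\sum_{\text{intervals}}\|\Delta w\|^2\le2T\,\mathbb E\sum_{t<t^*}\alpha\|F^t\|^2+18\nu TN\le72T\bar E+18\nu TN=O(ST).$$

The monitor makes at most $2t_{\max}$ requests. Its expected cost, including the refreshes that it causes, is therefore $\tilde O(mST)$.

By (15) and (16), the expected work is $\tilde O(m^\omega+qm\Psi_0)$. We abort a run, and let it return $e$, if it exceeds one hundred times this bound or meets an undefined operation.

A run can fail because of an inadmissible $\Pi$, the exceptional event of Theorem 3.2, a non-ideal sampler, or the time limit. The probabilities of these events sum to at most $0.06$. So a run satisfies (14) with probability at least $0.94$.

*Amplification.* Make an odd number $M=O(\log\frac1\delta)$ of independent runs, and let $\bar d$ be the coordinatewise median of their outputs. By Hoeffding's inequality, at least $3M/4$ runs satisfy (14), with probability at least $1-\delta$.

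Fix $i$. Since $\psi$ is monotone on each side of $1$, at least $M/2$ outputs $d$ have $\psi(d_i/d_i^*)\ge\psi(\bar d_i/d_i^*)$. At least $M/4$ of these satisfy (14). Summing over $i$, we obtain

$$\frac M4\,\Psi(\bar d,d^*)\le M\,\frac{\bar\Psi}{4q}.\qquad∎$$

### 3.3. Iteration bound of the algorithm

**Theorem 3.5.** Let $(x^0,y^0,s^0)$ be strictly feasible, let $0<\theta\le1-n^{-2}$, and let $2\le q\le n$. Algorithm 1 performs

$$J=(j_0+j_1+2)\left\lceil\frac{\log(\Psi_0/\tau)}{\log q}\right\rceil$$

inner iterations.

(i) The deterministic version returns a strictly feasible triple with duality gap at most $\epsilon$, using
$$O\big(J\,(n^\omega+qn\Psi_0\log^2n)\big)$$
operations.

(ii) For $0<\delta\le\frac12$, the randomized version returns such a triple with probability at least $1-\delta$, and otherwise reports failure. It uses
$$\tilde O\Big(J\,(m^\omega+qm\Psi_0)\log\frac J\delta\Big)$$
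operations.

*Proof.* There are $j_0+j_1+2$ targets, which gives the value of $J$.

We show by induction that $\Psi(x,x^*)\le\bar\Psi$, where $x^*$ is the center of the current target. At the beginning of an outer iteration, this follows from Corollary 2.8. A deterministic inner iteration preserves it by Theorem 3.2. A randomized one preserves it by Lemma 3.4, which we apply with fresh random choices and failure probability $\delta/(J+1)$.

At the last target, Lemma 2.9 gives a strictly feasible triple with gap at most $\frac54n\mu\le\epsilon$. Computing it costs no more than the preparation of a run. In the randomized version, we try $O(\log(J/\delta))$ independent matrices $\Pi$ and test feasibility and the gap directly. A wrong triple is therefore never returned.

The operation counts follow from Lemmas 3.3 and 3.4. ∎

We apply this to the large-update starting points of [1], which satisfy $\sum_i\psi_p(\sqrt{x_i^0s_i^0})=O(n)$. The inequality $\psi_p(t)\ge\frac12(t-1)^2$ [1, Lemma 2.2] gives $\mu^0=O(1)$. For each $t=\sqrt{x_i^0s_i^0}$, the barrier term gives $(\coth t/\coth1)^p=O(pn)$. Since $1/t\le\coth t$, we get $\chi=O(n^{2/p})$. Thus $\chi=O(n)$ for all $p\ge2$, and $\chi=O(1)$ for $p=\log n$.

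**Corollary 3.6.** Let $0<\epsilon\le1$ and $\mu^0=O(1)$.

(i) Suppose that $\chi=n^{O(1)}$, that $\theta$ is constant and that $q=2$. Then
$$J=O\Big(\log n\,\log\frac n\epsilon\Big).$$
The randomized version uses
$$\tilde O\Big((mn+m^\omega)\,\log\frac n\epsilon\,\log\frac J\delta\Big)$$
operations. The deterministic version uses
$$O\Big((n^\omega+n^2\log^2n)\,\log n\,\log\frac n\epsilon\Big)$$
operations.

(ii) Suppose that $\chi=O(1)$ and $\omega>2$. Put $\gamma=(\omega-2)/2$, $\theta=1-n^{-\gamma}$ and $q=\max\{2,n^\gamma\}$. Then the deterministic version performs
$$O\Big(1+\frac{\log(1/\epsilon)}{\log n}\Big)$$
inner iterations, each of cost $O(n^\omega)$. The constants depend on $\omega$.

*Proof.* In (i), we have $\Psi_0=O(n)$ and $j_0+j_1+2=O(\log\frac n\epsilon)$.

In (ii), we have $\Psi_0=4n^{1+\gamma/2}$, so each target takes $O(1)$ inner iterations. Also $j_0=O(1)$ and $j_1=O(\log\frac n\epsilon/\log n)$. Finally, $qn\Psi_0\log^2n=O(n^{2+3\gamma/2}\log^2n)=O(n^\omega)$. ∎

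**Remark 1.** If no starting point is known, one can use the standard construction of [7]. Suppose that $c\ne0$ and that $(P)$ has an optimal solution $x^{\rm opt}$ with $\|x^{\rm opt}\|_1\le\varrho$, where $\varrho>0$ is known. For $0<\gamma\le\frac12$, consider

$$\min\Big\{\frac{\gamma\,c^Tx}{\|c\|_\infty}+t':\ Ax+\Big(\frac b\varrho-Ae\Big)t'=\frac b\varrho,\ \ e^Tx+t=n+1,\ \ x,t,t'\ge0\Big\}.$$

This problem has $m+1$ equations and $n+2$ variables. The all-one vector and the dual vector $(0,-1)$ are strictly feasible, with $\mu^0\le\frac32$ and $\chi\le3$.

Solve it with $\epsilon=\gamma^2$. Comparison with the feasible point that has $x=x^{\rm opt}/\varrho$ and $t'=0$ shows that the output satisfies $t'\le\gamma(n+3)$, and that

$$c^T(\varrho x)\le c^Tx^{\rm opt}+\gamma\varrho\|c\|_\infty,\qquad\|A(\varrho x)-b\|\le\gamma(n+3)\|b-\varrho Ae\| .$$

So Corollary 3.6 also gives guarantees of the type used in [7, 12].

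## 4. Comparison with known bounds

We report no numerical tests. Table 1 compares worst-case operation counts for dense data. Logarithmic and $n^{o(1)}$ factors, including the dependence on the accuracy, are omitted. The dual exponent of matrix multiplication is denoted by $\alpha_*$.

**Table 1.** Operation counts for linear optimization.

| Method | Type | Operations |
|---|---|---|
| KF methods [1, 2, 3] | deterministic | $\sqrt n$ normal systems |
| van den Brand [8] | deterministic | $n^\omega+n^{2.5-\alpha_*/2}+n^{2+1/6}$ |
| Jiang, Song, Weinstein, Zhang [9] | randomized | $n^\omega+n^{2.5-\alpha_*/2}+n^{2+1/18}$ |
| van den Brand et al. [11] | randomized | $mn+m^{2.5}$ |
| Jiang, Kyng, Zöcklein [12] | randomized | $n^\omega$ |
| **Corollary 3.6** | **deterministic** | $n^\omega$ |
| **Corollary 3.6** | **randomized** | $mn+m^\omega$ |

### Comments

- Compared with [1], the factor $\sqrt n$ disappears from the number of inner iterations. A randomized inner iteration costs, up to logarithms, as much as reading a dense $A$ and inverting one $m\times m$ matrix.
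- Take $\omega<2.5$. The randomized bound is polynomially smaller than both $mn+m^{2.5}$ and $n^\omega$ whenever $n=m^{1+\beta}$ with $0<\beta<\frac12$. It is nearly linear in the size of $A$ as soon as $n\ge m^{\omega-1}$, whereas [11] needs $n\ge m^{1.5}$.
- The deterministic bound matches the randomized bound of [12] and removes both additional terms of [8]. The gain over [8] is polynomial only for values of $\omega$ at which one of those terms dominates.
- With Gaussian elimination, a well-centered start and $\epsilon=n^{-O(1)}$, Corollary 3.6(ii) needs a constant number of projection matrices and $O(n^3)$ operations in total.

## 5. Conclusions and remarks

We have described a large-update primal-dual algorithm that needs $O(\log n\log\frac n\epsilon)$ inner iterations from the large-update starting points of [1]. In exact arithmetic and up to logarithmic factors, it solves linear optimization problems in $mn+m^\omega$ operations with randomization, and in $n^\omega$ operations without it.

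The constants and the powers of $\log n$ are large and have not been optimized, so the results imply no practical advantage. Three questions are left open: whether $mn$ can be replaced by the number of nonzero entries of $A$, whether $mn+m^\omega$ can be reached deterministically, and what precision the method requires.
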